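\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\def\Enn{\mathbb{N}}
\def\Zee{\mathbb{Z}}
\DeclareMathOperator{\ce}{ce}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Repetitions of Digit Sums in Negative Rational Bases\\ and Extensions of Some Problems of Shevelev}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shallit, Shan, and Yang proved that the sum of the digits in base $(-2)$, taken modulo $2$, is overlap-free. We determine the critical exponent of the digit sum for every negative integer base and every modulus. We then pass to bases $(-p/q)$, with $p>q\geq 1$ coprime. The digit sum modulo $p$ has critical exponent $\lceil p/(p-q)\rceil$ whenever $p\geq q^2+2$, and also for all $p/q$ outside a set with countable closure. In particular, it is overlap-free for almost all rationals $p/q\geq 2$. When $p\geq q^2+2$, the digit sum is squarefree modulo every $m>p+q$, and neither bound can be lowered. We also solve Shevelev's two record problems in every even base.
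\end{abstract}

\section{Introduction}

A word of length $n$ with period $P\leq n$ is called an {\it $(n/P)$-power}. The {\it critical exponent\/} $\ce({\bf a})$ of a one-sided or two-sided sequence $\bf a$ is the supremum of the numbers $r$ such that some factor of $\bf a$ is an $r$-power. A {\it square\/} is a $2$-power, like {\tt murmur}. An {\it overlap\/} is a word of length $2P+1$ with period $P$, like {\tt alfalfa}. Thus $\bf a$ is overlap-free exactly when $\ce({\bf a})\leq 2$.

The classical overlap-free sequence is the Thue-Morse sequence, the binary digit sum modulo $2$. Allouche and Shallit \cite{AS00} showed that the base-$k$ digit sum modulo $m$ is overlap-free if and only if $m\geq k$; see also Frid \cite{Frid}. Blondin-Mass\'e, Brlek, Glen, and Labb\'e \cite{BBGL} found its critical exponent, which is $\infty$ if $m\mid k-1$ and $\max(2,2k/m)$ otherwise.

For negative bases, Shevelev \cite{Shevelev} proved that the base-$(-2)$ digit sum modulo $2$ is cubefree. He also posed two problems on how long it can agree with shifts of the Thue-Morse sequence. Shallit, Shan, and Yang \cite[\S\S 7--8]{SSY} strengthened ``cubefree'' to ``overlap-free'' and solved both problems. Their proofs use the theorem-prover {\tt Walnut}, which treats one automatic sequence at a time. We know of no later extension of these results.

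In this paper we study the sequence ${\bf g}_{\beta,m}$ of digit sums modulo $m$ in base $(-\beta)$, where $\beta=p/q>1$ is in lowest terms. The overlap theorem of \cite{SSY} says that $\ce({\bf g}_{2,2})\leq 2$. We extend it in three ways.
\begin{itemize}
\item For every integer $k\geq 2$ and every $m\geq 1$, we compute $\ce({\bf g}_{k,m})$. In contrast with positive bases, the sequence can be squarefree (Theorem~\ref{integer}).
\item If $p\geq q^2+2$, then ${\bf g}_{\beta,p}$ is overlap-free, and ${\bf g}_{\beta,m}$ is squarefree for all $m>p+q$ (Theorem~\ref{explicit}). Both statements fail when $p=q^2+1$ and $q\geq 2$.
\item Fix $\eta>0$. For all $\beta$ outside a set with countable closure, we have
$$\ce({\bf g}_{\beta,p})=\left\lceil \frac{p}{p-q}\right\rceil,$$
and $\ce({\bf g}_{\beta,m})\leq 1+\eta$ for all $m\geq p^2$ (Theorem~\ref{generic} and Corollary~\ref{almost}).
\end{itemize}
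When $q\geq2$, the sequences in the last two items are not automatic in any integer base. None of our proofs uses a computer.

We proceed as follows. Section~\ref{two} defines the numeration system, and Section~\ref{three} reduces questions about repetitions to questions about one binary word. Sections~\ref{four}, \ref{five}, and \ref{six} prove the three results above. Section~\ref{seven} solves Shevelev's record problems in all even bases, and Section~\ref{eight} lists what remains open.

\section{Representation in base $(-p/q)$}
\label{two}

Rational bases were studied by Akiyama, Frougny, and Sakarovitch \cite{AFS}; for negative rational bases see \cite{FK,Rossi}. Digit sums in negative integer bases were studied analytically by Grabner and Thuswaldner \cite{GT}.

Throughout, $p>q\geq 1$ are coprime and $\beta=p/q$. Intervals of positions consist of integers. For $n\in\Zee$ put $T(n)=-\lfloor n/\beta\rfloor$. If $n>0$ then $-n<T(n)\leq 0$, and if $n<0$ then $0<T(n)\leq |n|$. So every orbit of $T$ reaches the fixed point $0$. Since $qn=-pT(n)+(qn\bmod p)$, we get the finite expansion
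$$n=\frac1q\sum_{i\geq 0}a_i(-\beta)^i,\qquad a_i=qT^i(n)\bmod p .$$
For $q=1$ this is the usual expansion in base $(-p)$. The digit sum $s(n)=\sum_i a_i$ satisfies
\begin{equation}
s(n)=s(T(n))+qn+pT(n). \label{rec}
\end{equation}
For $m\geq 1$ we define ${\bf g}_{\beta,m}=(s(n)\bmod m)_{n\in\Zee}$. Table~\ref{tone} illustrates the definition; its last row is explained in the next section.

\begin{table}[htb]
\begin{center}
\begin{tabular}{c|cccccccccc}
$n$ & $-4$ & $-3$ & $-2$ & $-1$ & 0 & 1 & 2 & 3 & 4 & 5\\
\hline
digits & 42 & 44 & 21 & 23 & $\epsilon$ & 2 & 4 & 231 & 233 & 210\\
$s(n)$ & 6 & 8 & 3 & 5 & 0 & 2 & 4 & 6 & 8 & 3\\
$x(n)$ & 0 & 0 & 1 & 0 & 1 & 0 & 0 & 0 & 0 & 1
\end{tabular}
\end{center}
\caption{Digits and digit sums in base $(-5/2)$.}
\label{tone}
\end{table}

\section{Components for working with digit sums}
\label{three}

\subsection{The difference word}

Call $n$ a {\it carry\/} if $T(n)\neq T(n-1)$. The carries are the numbers
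$$y_j=\lceil \beta j\rceil \qquad (j\in\Zee).$$
Equivalently, $n$ is a carry if $n\in\beta\Zee+[0,1)$, or if $(qn\bmod p)<q$. We have $y_{j+q}=y_j+p$. Any $L$ consecutive integers include at least $\lfloor L/\beta\rfloor$ carries, and exactly $L/\beta$ carries if $p\mid L$.

Define a bi-infinite word $\bf x$ and its mirror image ${\bf x}'$ by
$$s(n)-s(n-1)=q-(p+q)x(n),\qquad x'(j)=x(1-j).$$
The next lemma says that $\bf x$ is a binary Toeplitz word. The corresponding observation for the Thue-Morse word in base $3/2$ appears in \cite{CERS}.

\begin{lemma}\label{basic}
\leavevmode
\begin{itemize}
\item[(a)] If $n$ is not a carry, then $x(n)=0$. For all $j$ we have $x(y_j)=1-x'(j)$.
\item[(b)] For each $n$ we have $x(n)\in\{0,1\}$, and there is a $d$ such that $x(n+hp^d)=x(n)$ for all $h\in\Zee$.
\item[(c)] Let $I$ be an interval containing exactly $r$ carries, and let $u$ be a length-$r$ factor of ${\bf x}'$. Write the binary complement of $u$ on the carries of $I$, and $0$ elsewhere in $I$. The result is a factor of $\bf x$.
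\end{itemize}
\end{lemma}

\begin{proof}
(a) If $n$ is not a carry, then \eqref{rec} gives $s(n)-s(n-1)=q$. If $n=y_j$, then $T(n)=-j$ and $T(n-1)=1-j$, so
$$s(n)-s(n-1)=s(-j)-s(1-j)+q-p=q-(p+q)(1-x'(j)).$$

(b) Use induction on the least $d\geq1$ with $T^d(n)=T^d(n-1)$. If $d=1$, then no $n+hp$ is a carry, and (a) applies. If $d>1$, then $n=y_j$ for some $j$, and the least value of $d$ for $1-j$ is smaller by one. Now use (a) and $y_j+hp^d=y_{j+hqp^{d-1}}$.

(c) We may assume $r\geq1$. Let $y_j$ be the first carry in $I$. By (b), the word $u$ occurs in ${\bf x}'$ at all positions of some residue class modulo a power of $p$. As $\gcd(p,q)=1$, it occurs at some position $j+hq$. By (a), the desired word occurs in $\bf x$ on $I+hp$.
\end{proof}

We refer to the operation in (c) as {\it filling $I$ from $u$}.

\subsection{Repetitions and weights}

A {\it repetition\/} in ${\bf g}_{\beta,m}$ is a triple $(a,P,\ell)$, with $P,\ell\geq1$, such that $s(i)\equiv s(i+P)\pmod m$ for $a\leq i<a+\ell$. It describes a factor of length $P+\ell$ with period $P$, and we call $1+\ell/P$ its {\it exponent}. A pair $(P,L)$, with $P\geq1$ and $L\geq0$, is a {\it match\/} if $x(i)=x(i+P)$ for some $L$ consecutive values of $i$.

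The {\it weight\/} of a binary word $w$ is $W(w)=q|w|_0-p|w|_1$, where $|w|_c$ counts the occurrences of $c$. A direct calculation gives
\begin{equation}
W(w)+W(w')=q|w|-p|w'|\qquad\text{whenever } |w|_1=|w'|_0. \label{weights}
\end{equation}

\begin{lemma}\label{translate}
Suppose $x(i)=x(i+P)$ for $a<i<a+\ell$, and $m\mid W({\bf x}[a+1..a+P])$. Then $(a,P,\ell)$ is a repetition in ${\bf g}_{\beta,m}$. The converse holds if $m\nmid p+q$.
\end{lemma}

\begin{proof}
Put $d(i)=s(i+P)-s(i)$. Then $d(a)=W({\bf x}[a+1..a+P])$, and $d(i)-d(i-1)=(p+q)(x(i)-x(i+P))$.
\end{proof}

\begin{lemma}\label{aligned}
Let $p\mid P$. If $(P,L)$ is a match, then so is $(P/\beta,\lfloor L/\beta\rfloor)$. If $\bf x$ has a factor $ww$ with $|w|=P$, then it has a factor $w'w'$ with $|w'|=P/\beta$ and $W(w')=-W(w)$.
\end{lemma}

\begin{proof}
Put $Q=P/\beta$. Then $y_j+P=y_{j+Q}$ for all $j$, so $x(y_j)=x(y_j+P)$ implies $x'(j)=x'(j+Q)$. Both claims follow by counting carries, taking mirror images, and using \eqref{weights}.
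\end{proof}

\subsection{Two bounds valid in all bases}

The first bound uses a standard kind of argument for Toeplitz words; compare \cite{CK,BC}.

\begin{proposition}\label{finite}
Every match satisfies $L<p(q+2)P^{\alpha}$, where $\alpha=1-(\log q)/(\log p)$. Consequently $\ce({\bf g}_{\beta,m})$ is finite if and only if $m\nmid p+q$.
\end{proposition}

\begin{proof}
First let $p\nmid P$. No nonzero translation of $\Zee/p\Zee$ preserves $\{0,\ldots,q-1\}$, so there is a $j$ for which $y_j+P$ is not a carry. Among any $q+1$ consecutive values of $h$ there is one for which $1-j-hq$ is not a carry, since these numbers are distinct modulo $p$. For this $h$ we have $x(y_j+hp)=1$ and $x(y_j+hp+P)=0$. Hence $L<p(q+1)$.

In general, let $p^\nu$ be the largest power of $p$ dividing $P$. Applying Lemma~\ref{aligned} $\nu$ times gives a match whose period is not divisible by $p$. Its length is at least $L\beta^{-\nu}-\sum_{i\geq0}\beta^{-i}\geq L\beta^{-\nu}-p$. So $L<p(q+2)\beta^\nu\leq p(q+2)P^\alpha$.

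If $m\nmid p+q$, Lemma~\ref{translate} now bounds all exponents. If $m\mid p+q$, then $s(n)\equiv qn\pmod m$, so the sequence is periodic.
\end{proof}

\begin{remark}
If a sequence is automatic in base $k$ or $(-k)$, then its restriction to $\Enn$ has $O(\ell)$ factors of length $\ell$ \cite[\S\S 5.3, 10.3]{AS03}. It therefore has repetitions with $P=O(\ell)$ for every $\ell$. Since $\alpha<1$ for $q\geq 2$, the sequence ${\bf g}_{\beta,m}$ is not automatic in any integer base when $q\geq2$ and $m\nmid p+q$.
\end{remark}

\begin{proposition}\label{runs}
The longest run of $1$'s in $\bf x$ has length $R=\lceil q/(p-q)\rceil$. Hence $\ce({\bf g}_{\beta,p})\geq R+1=\lceil p/(p-q)\rceil$.
\end{proposition}

\begin{proof}
Let $n$ be a carry and $\rho=qn\bmod p$. Then $n+1$ is a carry exactly when $\rho\geq p-q$, and in that case $q(n+1)\bmod p=\rho-(p-q)$. All values $0\leq\rho<q$ occur. So the longest run of carries has length $\lfloor (q-1)/(p-q)\rfloor+1=R$, and no run of $1$'s is longer.

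Conversely, suppose $1\leq r\leq R$ and $1^{r-1}$ occurs in $\bf x$, hence in ${\bf x}'$. Take an interval of length $r$ containing a non-carry, and fill it from a run of at most $r-1$ ones. This shows that $0^r$ occurs. Filling a run of $r$ carries from $0^r$ shows that $1^r$ occurs. By induction $1^R$ occurs, and it gives $R+1$ consecutive values of $s$ that are congruent modulo $p$.
\end{proof}

\section{Shevelev's sequence in every negative integer base}
\label{four}

The case $k=m=2$ of the following theorem is the overlap theorem of \cite{SSY}. The reduction to periods not divisible by $k$ follows the plan used for positive bases in \cite{BBGL}. The last case of the formula has no counterpart there.

\begin{theorem}\label{integer}
For integers $k\geq2$ and $m\geq1$ we have
$$\ce({\bf g}_{k,m})=\begin{cases}
\infty, & \text{if } m\mid k+1;\\
2k/m, & \text{if } m\leq k \text{ and } m\nmid k+1;\\
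2, & \text{if } m\geq k+2 \text{ and } k=2;\\
2-\frac{1}{k+1}, & \text{if } m\geq k+2 \text{ and } k\geq3.
\end{cases}$$
The sequence is overlap-free if and only if $m=k$ or $m\geq k+2$. It is squarefree if and only if $k\geq3$ and $m\geq k+2$.
\end{theorem}

\begin{proof}
Here $p=k$, $q=1$, and $y_j=kj$. By Proposition~\ref{finite} we may assume $m\nmid k+1$.

Cut $\Zee$ just before each $n$ with $x(n)=1$, and call the pieces {\it ramps}. Inside a ramp, $s$ increases by $1$ at each step. By Lemma~\ref{basic}(a), cuts occur only at multiples of $k$, and there is a cut at $kj$ whenever $j\not\equiv1\pmod k$. So every ramp has length $k$ or $2k$, and those of length $2k$ begin at multiples of $k^2$. Since $x(0)=1-x(1)=1$ and $x(k)=1-x(0)=0$, the interval $[0,2k)$ is a ramp.

Each stated value is attained. If $m\leq k$, the ramp $[0,2k)$ gives a $(2k/m)$-power. If $k=2$, the values $s(1),\ldots,s(6)$ are $1,2,3,1,2,3$. For every $k$ we have $s(-k+i)=1+i=s(1+i)$ for $0\leq i<k$, so $(-k,k+1,k)$ is a repetition, of exponent $2-1/(k+1)$.

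For the upper bound, take a repetition $(a,P,\ell)$ and put $I=[a,a+\ell)$. Suppose $k\mid P$. Since $s(i)=s(T(i))+(i\bmod k)$, we get $s(n)\equiv s(n-P/k)\pmod m$ for all $n\in T(I)$. The interval $T(I)$ has at least $\ell/k$ elements, so we have a repetition with smaller period and no smaller exponent.

We may therefore assume $k\nmid P$. Then $i$ and $i+P$ are never both carries, so Lemma~\ref{translate} gives $x(i)=x(i+P)=0$ for $a<i<a+\ell$. Thus each of $I$ and $I+P$ lies within a ramp.
\begin{itemize}
\item Suppose the two ramps are the same. Then $m\mid P$ and $P+\ell\leq 2k$, so the exponent is at most $2k/m$. When $m\geq k+2$, this is less than $2-1/(k+1)$.
\item Suppose the two ramps differ. Then $\ell\leq P$, so the exponent is at most $2$. This suffices unless $k\geq3$ and $m\geq k+2$, which we now assume.

If $P\leq k$, then ${\bf x}[a+1..a+P]$ contains exactly one $1$. Its weight $P-k-1$ lies in $[-k,-1]$ and is not divisible by $m$, a contradiction. So $P\geq k+1$, and we are done if $\ell\leq k$.

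If $\ell>k$, both ramps have length $2k$, and at least $k^2-2k\geq k$ positions lie between them. Then $P\geq\ell+k\geq 3\ell/2$, so the exponent is at most $5/3<2-1/(k+1)$.
\end{itemize}
This proves the formula, and the last two assertions follow because each finite value is attained.
\end{proof}

\section{Bases with $p\geq q^2+2$}
\label{five}

When $q\geq2$, a shift by $P$ can send many carries to carries even if $p\nmid P$, so the preceding proof no longer works. Instead, we count the carries that the shift misplaces.

\begin{theorem}\label{explicit}
Suppose $p\geq q^2+2$. Then
\begin{itemize}
\item[(a)] ${\bf g}_{\beta,p}$ is overlap-free, with critical exponent $2$;
\item[(b)] ${\bf g}_{\beta,m}$ is squarefree for every $m>p+q$.
\end{itemize}
\end{theorem}

\subsection{Near-squares}

A {\it near-square\/} is a binary word $ucu$, where $c$ is a letter and $u$ may be empty. Its {\it period\/} is $|uc|$ and its {\it root weight\/} is $W(uc)$. Reversal preserves both. By Lemma~\ref{translate}, if $m\nmid p+q$, then a square in ${\bf g}_{\beta,m}$ gives a near-square in $\bf x$ whose root weight is divisible by $m$.

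\begin{lemma}\label{descent}
Let $\beta\geq2$, and let $ucu$ be a near-square in $\bf x$ of period $P$ such that $u$ contains a $1$. Then ${\bf x}'$ contains a near-square $u'c'u'$, of some period $Q<P$, with the following properties, where $e=qP-pQ$.
\begin{itemize}
\item[(a)] We have $|u'c'|_0=|uc|_1$, $\ W(uc)+W(u'c')=e$, and $|e|<q$.
\item[(b)] There are $|e|$ residue classes modulo $q$ such that every letter of $u'$ whose position lies in one of these classes equals $1$.
\end{itemize}
\end{lemma}

\begin{proof}
As $\beta\geq2$, no two carries are adjacent, so $11$ occurs in neither $\bf x$ nor ${\bf x}'$. List the positions of the $0$'s of ${\bf x}'$ in increasing order as $(j_r)_{r\in\Zee}$. The $1$'s of $\bf x$ are then at the positions $z_r=y_{j_r}$. We have $j_{r+1}-j_r\in\{1,2\}$, and since $\lfloor2\beta\rfloor>\lceil\beta\rceil$,
\begin{equation}
j_{r+1}-j_r=2\iff z_{r+1}-z_r>\lceil\beta\rceil. \label{gap}
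\end{equation}
Call such a gap $z_{r+1}-z_r$ {\it long}.

Fix an occurrence of $ucu$, and number the $1$'s in its first $u$ as $z_0,\ldots,z_n$. Put $N=|uc|_1=n+1+c$. Then $z_{r+N}=z_r+P$ for $0\leq r\leq n$. By \eqref{gap}, the number $Q=j_{r+N}-j_r$ is the same for all these $r$, and
\begin{equation}
x'(j)=x'(j+Q) \label{per}
\end{equation}
for $j_0\leq j\leq j_n$. We now choose an interval $J$ of length $Q-1$ on which \eqref{per} holds.
\begin{itemize}
\item Case $c=0$. Here $Q=j_{n+1}-j_0$. Take $J=[j_0,j_{n+1}-1)$, which is contained in $[j_0,j_n]$.
\item Case $c=1$. Here $Q=j_{n+2}-j_0$. Take $J=(j_{n+1}-Q,j_{n+1})$. This consists of $[j_0,j_n]$, together with $j_n+1$ if the gap before $z_{n+1}$ is long, and $j_0-1$ if the gap after $z_{n+1}$ is long.

If the gap before $z_{n+1}$ is long, then $u$ ends in at least $\lceil\beta\rceil$ zeros. So the gap after $z_{n+N}$ is long too, and $x'(j_n+1)=x'(j_n+1+Q)=1$. If the gap after $z_{n+1}$ is long, then $u$ begins with at least $\lceil\beta\rceil$ zeros. So the gap before $z_0$ is long too, and $x'(j_0-1)=x'(j_0-1+Q)=1$.
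\end{itemize}
Let $u'$ be the factor of ${\bf x}'$ on $J$, and let $c'$ be the next letter. In both cases the $0$'s of $u'c'$ are at $j_0,\ldots,j_{N-1}$, and those of $u'$ are among $j_0,\ldots,j_n$. From $y_{j_0+Q}-y_{j_0}=P$ we get $|P-\beta Q|<1$. Hence $|e|<q$ and $P>2Q-1\geq Q$. With \eqref{weights}, this proves (a).

Call $j$ {\it bad\/} if $y_{j+Q}-y_j\neq P$. The difference $y_{j+Q}-y_j$ depends only on $j\bmod q$. It equals $\lfloor\beta Q\rfloor$ or $\lceil\beta Q\rceil$, one of which is $P$, and its sum over $q$ consecutive values of $j$ is $pQ$. So exactly $|e|$ residue classes are bad. None of $j_0,\ldots,j_n$ is bad, so $x'(j)=1$ for every bad $j\in J$. This proves (b).
\end{proof}

\begin{lemma}\label{bounds}
Let $q\geq2$ and $p\geq q^2+2$. Let $ucu$ be a near-square in $\bf x$, with period $P$ and root weight $S$. Then
\begin{itemize}
\item[(i)] $0<|S|<p+q$;
\item[(ii)] if $p\nmid P$, then $S\geq-p$;
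\item[(iii)] if $p\nmid P$ and $u$ contains a $1$, then $p\nmid S$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $P$. Note that $\beta>2$.

Suppose first that $u=0^{P-1}$. Since ${\bf x}'$ avoids $11$, consecutive $1$'s of $\bf x$ are at most $\lceil2\beta\rceil$ apart, so every run of $0$'s is shorter than $2\beta$. If $c=0$, then $2P-1<2\beta$, and $0<S=qP<p+q$. If $c=1$, then $P-1<2\beta$, so $S=q(P-1)-p$ lies in $[-p,p)$; it is nonzero because $q\nmid p$. This settles the case.

Now suppose that $u$ contains a $1$, and apply Lemma~\ref{descent}. Write
$$N=|u'c'|_0\geq1,\qquad M=|u'c'|_1,\qquad S'=qN-pM .$$
Then $Q=N+M$ and $S=qP-(p+q)N=e-S'$. After reversal, the induction hypothesis applies to $Q$ and $S'$. Since $|e|<q<p$, the three conditions $e=0$, $p\mid P$, and $q\mid Q$ are equivalent. If they hold, then $S=-S'$ and we are done.

So assume $e\neq0$. Then $\lfloor(Q-1)/q\rfloor=\lfloor Q/q\rfloor$, and Lemma~\ref{descent}(b) gives
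\begin{equation}
|e|\,\lfloor Q/q\rfloor\leq M,\qquad\text{and in particular}\qquad Q\leq qM+q-1. \label{count}
\end{equation}
It suffices to prove the following four statements.
\begin{itemize}
\item $S>-p$. By \eqref{count} we have $N\leq(q-1)(M+1)$, so $S'\leq q^2-q$. Hence $S=e-S'\geq1-q^2>-p$.

\item $S<p+q$. It is enough to show $S'\geq-p$. If $p\nmid Q$, this is (ii) for $S'$. Otherwise write $Q=hp$. Counting carries gives $M\leq hq$, while \eqref{count} gives $qM\geq hp-q+1>hq^2-q$. So $M=hq$ and $S'=-hq^2$. Now \eqref{count} reads $h(p-q^2)\leq q-1$, so $p<q^2+q$. By (i) for $S'$ we have $hq^2<p+q<q^2+2q\leq2q^2$. Thus $h=1$ and $S'=-q^2>-p$.

\item $S\neq0$. If $S=0$, then $N=hq$ for some $h\geq1$, and $e=S'=hq^2-pM$. By \eqref{count} we have $M\geq h|e|$. So $e\leq-h|e|(p-q^2)\leq-2|e|$, which is absurd.

\item $S\neq p$. If $S=p$, then $q(P-N)=p(N+1)$, so $N=hq-1$ for some $h\geq1$, and
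\begin{equation}
p(M-1)=hq^2-q-e. \label{last}
\end{equation}
As $0<|e|<q$, the right side lies strictly between $-q$ and $hq^2$, and is nonzero. Hence $2\leq M\leq h$. Then $|u'|=Q-1\geq hq$, and \eqref{count} forces $M=h$.

By Lemma~\ref{descent}(b), the word $u'$ has $h$ ones in arithmetic progression with difference $q$. So there are $h$ distinct carries, the first and last of which differ by $(h-1)q$. This requires $(h-1)q>(h-1)\beta-1$, that is,
$$(h-1)(p-q^2)<q.$$
The left side is at least $2$, so $q\geq3$. But by \eqref{last} the left side equals $q^2-q-e$, which exceeds $q^2-2q\geq q$. This is a contradiction.
\end{itemize}
The induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{explicit}]
For $q=1$ use Theorem~\ref{integer}. Let $q\geq2$. Part (b) follows from Lemmas~\ref{translate} and \ref{bounds}(i).

For (a), suppose there is an overlap. Since $p\nmid p+q$, Lemma~\ref{translate} gives a nonempty factor $ww$ of $\bf x$ with $p\mid W(w)$. Choose $w$ as short as possible. By Lemma~\ref{aligned}, the length $|w|$ is not divisible by $p$. So $w$ contains a $1$, since otherwise $W(w)=q|w|$. Also $|w|\geq2$, because $11$ does not occur.

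Deleting the first or the last letter of $ww$, as appropriate, therefore gives a near-square $ucu$ with a $1$ in $u$. It has period $|w|$ and root weight $W(w)$, contrary to Lemma~\ref{bounds}(iii). Finally, $\ce({\bf g}_{\beta,p})\geq2$ by Proposition~\ref{runs}.
\end{proof}

\subsection{Sharpness}

The bound on $m$ in Theorem~\ref{explicit}(b) cannot be lowered, since ${\bf g}_{\beta,p+q}$ is periodic. Neither can the bound on $p$. For $q=1$ we saw that ${\bf g}_{2,m}$ always contains a square, and for $q\geq2$ both parts of the theorem fail.

\begin{proposition}\label{sharp}
If $q\geq2$ and $p=q^2+1$, then ${\bf g}_{\beta,m}$ contains an overlap for every $m$.
\end{proposition}

\begin{proof}
Here $y_{j+1}-y_j$ equals $q+1$ if $q\mid j$, and $q$ otherwise. Neither $1$ nor $2$ is a carry, so $00$ occurs in ${\bf x}'$. Filling $[1-q,2q]$ from $00$ gives the palindrome $0^{q-1}10^q10^{q-1}$. Hence $u=(010^{q-1})^2$ is a factor of ${\bf x}'$.

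Put $P=p+q$. Then $y_{j+q+1}-y_j$ equals $P+1$ if $q\mid j$, and $P$ otherwise. So the carries in $[y_{-1},y_{-1}+P)$ are $y_{-1},\ldots,y_{q-1}$, and those in the next $P$ positions are $y_q,\ldots,y_{2q}$. Fill these $2P$ positions from $u$. The $1$'s land at $y_j$ and $y_j+P$ for $j\in\{-1,1,2,\ldots,q-1\}$. We obtain a square $ww$ with $|w|_1=q$ and $|w|_0=p$. As $W(w)=0$, Lemma~\ref{translate} gives an overlap.
\end{proof}

\begin{example}
In base $(-5/2)$, the values $s(-33),\ldots,s(-19)$ form the overlap
$$11,6,8,10,12,14,9,\ 11,6,8,10,12,14,9,\ 11.$$
\end{example}

\section{Almost all rational bases}
\label{six}

Proposition~\ref{sharp} might suggest that overlaps are typical once $p<q^2$. We now show that the lower bound of Proposition~\ref{runs} is in fact almost always exact. The idea is that long matches force the powers of $\beta$ to behave like the powers of a Pisot number.

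Let $\|\xi\|$ be the distance from $\xi$ to the nearest integer. Call a real number $\theta>1$ {\it exceptional\/} if it is rational or quadratic, or if $\|\lambda\theta^n\|\to0$ for some $\lambda>0$. We use the classical fact that only countably many $\theta>1$ have the last property \cite{Pisot}, \cite[Chapter I]{Salem}. So the exceptional numbers form a countable set. The same sources show that an algebraic number with that property is a Pisot number; thus $\sqrt[3]{9}$, for instance, is not exceptional.

\begin{theorem}\label{generic}
Let $\theta>1$ be a non-exceptional real number, and let $0<\eta\leq1$. There are a constant $K$ and a neighborhood $U$ of $\theta$ such that every rational $\beta=p/q\in U$ satisfies the following.
\begin{itemize}
\item[(a)] $\ce({\bf g}_{\beta,p})=\lceil p/(p-q)\rceil$.
\item[(b)] $\ce({\bf g}_{\beta,m})\leq1+\eta$ for every $m$ that divides none of the numbers $iq+jp$ with $i,j\in\Zee$ and $0<|i|+|j|\leq K$. This includes every $m\geq p^2$.
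\end{itemize}
\end{theorem}

\subsection{Shortening a match}

\begin{lemma}\label{step}
Let $\theta>1$ be neither rational nor quadratic, and let
\begin{equation}
0<\delta<\min(\|\theta\|/2,\ 1-1/\theta). \label{delta}
\end{equation}
There are a constant $K(\delta)\geq2$ and a neighborhood $U(\delta)$ of $\theta$ with the following property. Let $(P,L)$ be a match for a rational $\beta\in U(\delta)$, with $L\geq K(\delta)$, and let $Q$ be an integer nearest to $P/\beta$. Then $|P-\beta Q|<\delta$, and $(Q,\lfloor(L-2)/\beta\rfloor)$ is a match for $\beta$.
\end{lemma}

\begin{proof}
The numbers $1,\theta,1/\theta$ are linearly independent over $\mathbb Q$. By Kronecker's theorem there is an $H$ such that the points $(j\theta,j/\theta)$, $0\leq j<H$, come within $\delta/4$ of every point of $(\mathbb R/\Zee)^2$, in the maximum metric. Choose a bounded neighborhood $U(\delta)\subset(1,\infty)$ so small that, for $\beta\in U(\delta)$, the points $(j\beta,j/\beta)$, $0\leq j<H$, come within $\delta/3$ of every point, and \eqref{delta} holds with $\beta$ in place of $\theta$. Choose $K(\delta)\geq2$ larger than $H\beta$ for all $\beta\in U(\delta)$.

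Let $I$ be an interval of length $L$ on which $x(i)=x(i+P)$. It contains $y_j$ for at least $H$ consecutive values of $j$. Put $\varepsilon=P-\beta Q$, so that $|\varepsilon|\leq\beta/2$, and put $f_j=y_j-\beta j\in[0,1)$. Then
$$y_j+P=\beta(j+Q)+f_j+\varepsilon .$$

Suppose $|\varepsilon|\geq\delta$. The integer $y_j+P$ is not a carry if $1<f_j+\varepsilon<\beta$ or $1-\beta<f_j+\varepsilon<0$. According to the sign of $\varepsilon$, one of these conditions holds for all $f_j$ in an open real subinterval $A$ of $(0,1)$ of length
$$\min(1,\ |\varepsilon|,\ \beta-|\varepsilon|,\ \beta-1)\geq\delta .$$
Also, $1-j$ is not a carry if the fractional part of $(1-j)/\beta$ lies in the real interval $B=(1/\beta,1)$, whose length exceeds $\delta$.

For $H$ consecutive values of $j$, the points $(f_j,(1-j)/\beta)$ form, modulo $1$, a translate of $\{(j\beta,j/\beta):0\leq j<H\}$. So one of them lies in $A\times B$. We obtain $y_j\in I$ with $x(y_j)=1$ and $x(y_j+P)=0$, a contradiction. Hence $|\varepsilon|<\delta$. In particular $Q\geq1$.

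As before, call $j$ bad if $y_{j+Q}\neq y_j+P$. Since
$$y_{j+Q}-y_j-P=\lceil\beta j-\varepsilon\rceil-\lceil\beta j\rceil,$$
a bad $j$ satisfies $\|\beta j\|<\delta$ and $y_{j+Q}=y_j+P+\sigma$ with $\sigma=\pm1$. Because $\|\beta\|>2\delta$, no two consecutive integers are bad.

We claim that $x(y_j)=x(y_{j+Q})$ whenever $y_j-1$ and $y_j+1$ lie in $I$. This is clear if $j$ is not bad. If $j$ is bad, then $y_{j+Q\pm1}=y_{j\pm1}+P$. So $y_j+P$ lies strictly between $y_{j+Q-1}$ and $y_{j+Q+1}$, and differs from $y_{j+Q}$; it is not a carry. Likewise $y_j+\sigma=y_{j+Q}-P$ lies strictly between $y_{j-1}$ and $y_{j+1}$, and is not a carry. Therefore
$$x(y_j)=x(y_j+P)=0\qquad\text{and}\qquad x(y_{j+Q})=x(y_j+\sigma)=0,$$
which proves the claim. It follows that $x'(j)=x'(j+Q)$ for at least $\lfloor(L-2)/\beta\rfloor$ consecutive values of $j$.
\end{proof}

\subsection{A uniform bound on periods}

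\begin{lemma}\label{bounded}
Let $\theta>1$ be non-exceptional and let $\eta>0$. There are a constant $K$ and a neighborhood $U$ of $\theta$ such that, for all rational $\beta\in U$, every match $(P,L)$ with $L\geq\eta P$ has $P\leq K$.
\end{lemma}

\begin{proof}
Suppose not. Then there are rationals $\beta_n\to\theta$ having matches $(P,L)$ with $L\geq\eta P$ and $L\to\infty$. Fix $\delta_0$ satisfying \eqref{delta}, put $K_0=K(\delta_0)$, and fix $b$ with $1<b<\theta$. Discarding finitely many $n$, we may assume that $\beta_n\in U(\delta_0)$, $\beta_n\geq b$, and $L\geq K_0$.

Fix $n$ for the moment, and write $\beta=\beta_n$. Apply Lemma~\ref{step} repeatedly until the length of the match falls below $K_0$. Number the matches in reverse order as $(P_0,L_0),\ldots,(P_r,L_r)$, so that the original one comes last. Then $L_0<K_0\leq L_1$, and for $0\leq i<r$ the integer $P_i$ is nearest to $P_{i+1}/\beta$, with
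$$|P_{i+1}-\beta P_i|<\delta_0<1/4,\qquad \beta L_i\leq L_{i+1}\leq\beta(L_i+3).$$
Summing geometric series gives
$$L_r\leq C\beta^r\qquad\text{and}\qquad P_0\leq P_r\beta^{-r}+\frac1{b-1}\leq\frac C\eta+\frac1{b-1},$$
where $C=K_0+3b/(b-1)$ does not depend on $n$.

Thus $r\to\infty$ as $n\to\infty$, and for each fixed $i$ the integer $P_i$ is bounded independently of $n$. By a diagonal argument we may pass to a subsequence along which each $P_i$ is eventually equal to a constant $A_i\geq1$.

Now take any $\delta$ satisfying \eqref{delta}, and any $i$ with $b^iK_0\geq K(\delta)$. For large $n$ we have $\beta_n\in U(\delta)$ and $L_{i+1}\geq b^iK_0\geq K(\delta)$. So Lemma~\ref{step} gives $|P_{i+1}-\beta_nP_i|<\delta$. In the limit, $|A_{i+1}-\theta A_i|\leq\delta$. We conclude that $\varepsilon_i=A_{i+1}-\theta A_i$ tends to $0$.

Put $\lambda=A_0+\sum_{h\geq0}\varepsilon_h\theta^{-h-1}$. Then
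$$\lambda\theta^i-A_i=\sum_{h\geq i}\varepsilon_h\theta^{i-h-1}\longrightarrow0 .$$
Since the $A_i$ are positive integers, we get $\lambda>0$ and $\|\lambda\theta^i\|\to0$. So $\theta$ is exceptional, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{generic}]
Take $K$ and $U$ from Lemma~\ref{bounded}, applied with $\eta/2$. Enlarge $K$ so that $K\geq2/\eta$. As $\theta$ is irrational, we can shrink $U$ so that every $p/q\in U$ has $p>K$.

Let $m\nmid p+q$, and let $(a,P,\ell)$ be a repetition in ${\bf g}_{\beta,m}$ with $\ell\geq\eta P$. If $\ell=1$, then $P\leq1/\eta$. Otherwise $(P,\ell-1)$ is a match with $\ell-1\geq\eta P/2$. In both cases $P\leq K$. Moreover $m$ divides $q|w|_0-p|w|_1$, where $w={\bf x}[a+1..a+P]$.

Under the hypothesis of (b), we have $m\nmid p+q$ because $K\geq2$, and no such repetition can exist. This gives the bound in (b). The numbers $iq+jp$ listed there are nonzero, since $p>K$ and $\gcd(p,q)=1$. Their absolute values are at most $Kp<p^2$, so no $m\geq p^2$ divides any of them.

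For (a), take $m=p$. Then $p$ divides $|w|_0\leq K<p$, so $w=1^P$. By Lemma~\ref{translate}, all of ${\bf x}[a+1..a+P+\ell-1]$ consists of $1$'s. By Proposition~\ref{runs}, the exponent is at most $P+\ell\leq\lceil p/(p-q)\rceil$. Repetitions with $\ell<\eta P$ have exponent less than $2\leq\lceil p/(p-q)\rceil$. Proposition~\ref{runs} supplies the matching lower bound.
\end{proof}

\begin{corollary}\label{almost}
Fix $\eta>0$. Let $F$ be the set of rationals $\beta=p/q>1$ for which $\ce({\bf g}_{\beta,p})\neq\lceil p/(p-q)\rceil$, or $\ce({\bf g}_{\beta,m})>1+\eta$ for some $m\geq p^2$. Then $F$ has countable closure, and it has density zero when fractions are ordered by numerator. For $\beta\notin F$, the sequence ${\bf g}_{\beta,p}$ is overlap-free if and only if $\beta\geq2$.
\end{corollary}

\begin{proof}
By Theorem~\ref{generic}, every point of the closure of $F$ is exceptional or equal to $1$. So $\{1/\beta:\beta\in F\}$ has countable compact closure. For any $\varepsilon>0$ it is therefore covered by finitely many real intervals of total length at most $\varepsilon$. Hence, for each $p$, at most $\varepsilon p+O_\varepsilon(1)$ values of $q$ give a member of $F$. So $F$ has $o(X^2)$ members with $p\leq X$, out of about $3X^2/\pi^2$ fractions. Finally, $\lceil p/(p-q)\rceil\leq2$ if and only if $p\geq2q$.
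\end{proof}

\section{Shevelev's two record problems in every even base}
\label{seven}

Let $k\geq2$ be an integer. Let $t(n)$ and $g(n)$ be the digit sums of $n$ modulo $2$ in bases $k$ and $(-k)$, respectively. If $k$ is odd, both equal $n\bmod2$, so we assume $k$ is even. For $c\in\{0,1\}$ and $n\geq0$, put
$$v_c(n)=\sup\{\ell\geq0: g(i)\equiv t(n+i)+c \!\!\pmod 2\text{ for }0\leq i<\ell\}.$$
A {\it record\/} of $v_c$ is a pair $(n,v_c(n))$ such that $v_c(n)>v_c(i)$ for $0\leq i<n$. For $k=2$, the functions $v_0$ and $v_1$ are Shevelev's $v$ and $w$. Their records are the subject of his problems (C) and (D), solved in \cite[\S 8]{SSY}.

Put $D=k^2-k$ and $\Phi(n,\ell)=(k^2n+D,\ k^2\ell-D)$. Then
$$\Phi^j(n,\ell)=\left(k^{2j}n+\frac{k^{2j+1}-k}{k+1},\ \ k^{2j}\ell-\frac{k^{2j+1}-k}{k+1}\right).$$

\begin{theorem}\label{records}
Let $k\geq2$ be even. Put $A=\{(0,k),\,(k^2-k+1,2k-1)\}$. Put $B=\{(1,k-1),\,(k,k)\}$ if $k\geq4$, and $B=\emptyset$ if $k=2$.
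\begin{itemize}
\item[(a)] The records of $v_0$ are the elements of $\Phi^{2j}(A)$ and $\Phi^{2j+1}(B)$ for $j\geq0$.
\item[(b)] The records of $v_1$ are the elements of $\Phi^{2j}(B)$ and $\Phi^{2j+1}(A)$ for $j\geq0$, together with $(0,0)$ and, if $k=2$, the pair $(1,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
For $h\geq0$ write $h+D=k^2i+ka+b$ with $0\leq a,b<k$. Then $h=k^2i-k(k-1-a)+b$. Modulo $2$, this gives
$$g(h)\equiv g(i)+a+b+1\qquad\text{and}\qquad t(k^2n+D+h)\equiv t(n+i)+a+b .$$
Comparing the two congruences, we get
\begin{equation}
v_c(k^2n+D)=\max(0,\ k^2v_{1-c}(n)-D), \label{vrec}
\end{equation}
where for now we allow the value $\infty$.

Call $h\geq1$ a {\it break\/} if $t(h)=t(h-1)$. This happens exactly when the base-$k$ expansion of $h$ ends in an odd number of zeros. In particular, every multiple of $k$ that is not a multiple of $k^2$ is a break. By the proof of Theorem~\ref{integer}, we have $g(0)\cdots g(2k-1)=(01)^k$. So if $v_c(n)\geq2k$, there is no break strictly between $n$ and $n+2k$. This forces $n\equiv D\pmod{k^2}$.

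By \eqref{vrec}, the pairs $(n,v_c(n))$ with value at least $2k$ are thus the images under $\Phi$ of the pairs $(n,v_{1-c}(n))$ with value at least $2$. The map $\Phi$ is increasing in each coordinate. Hence the records of $v_c$ with value at least $2k$ are exactly the images of the records of $v_{1-c}$ with value at least $2$.

It remains to find the records with value below $2k$. If $n<D$, the first break after $n$ is the next multiple of $k$. So for such $n$ we have $v_c(n)=k-(n\bmod k)$ if $t(n)=c$, and $v_c(n)=0$ otherwise.
\begin{itemize}
\item Case $c=0$. The only record before $D$ is $(0,k)$, and $v_0(D)=0$ by \eqref{vrec}. We have $t(D+1)=0$, and there is no break strictly between $D$ and $D+2k$. So $v_0(D+1)\geq 2k-1$, with equality because $D+1\not\equiv D\pmod{k^2}$. The records with value below $2k$ therefore form the set $A$.
\item Case $c=1$. The records before $D$ are $(0,0)$, $(1,k-1)$, and, if $k\geq4$, the pair $(k,k)$. By \eqref{vrec} we have $v_1(D)=k^3-D\geq2k$, so there are no others with value below $2k$.
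\end{itemize}
Since $\Phi$ strictly increases the first coordinate, both lists follow by induction on the position of a record. In particular $v_c$ is never infinite, since its first infinite value would be a record.
\end{proof}

For $k=2$ the records of $v_0$ begin $(0,2),(3,3),(10,22),(58,38)$, in agreement with \cite{SSY}. For $k=4$ they begin $(0,4),(13,7),(28,36),(76,52),(204,820)$.

\section{Final remarks}
\label{eight}

We have not determined $\ce({\bf g}_{\beta,m})$ for every non-integer $\beta$ and every $m$. Also, the proof of Lemma~\ref{bounded} is by compactness, so it does not provide explicit neighborhoods in Theorem~\ref{generic}. By Proposition~\ref{sharp}, the formula $\ce({\bf g}_{\beta,p})=\lceil p/(p-q)\rceil$ does fail for infinitely many bases, but these particular bases tend to infinity. We do not know whether the failures have a finite accumulation point. By Theorem~\ref{generic}, any such point must be $1$ or an exceptional number.

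\begin{thebibliography}{99}

\bibitem{AFS}
S.~Akiyama, C.~Frougny, and J.~Sakarovitch.
Powers of rationals modulo 1 and rational base number systems.
{\em Israel J. Math.} {\bf 168} (2008), 53--91.

\bibitem{AS00}
J.-P. Allouche and J.~Shallit.
Sums of digits, overlaps, and palindromes.
{\em Discrete Math. Theor. Comput. Sci.} {\bf 4} (2000), 1--10.

\bibitem{AS03}
J.-P. Allouche and J.~Shallit.
{\em Automatic Sequences: Theory, Applications, Generalizations}.
Cambridge University Press, 2003.

\bibitem{BBGL}
A.~Blondin-Mass\'e, S.~Brlek, A.~Glen, and S.~Labb\'e.
On the critical exponent of generalized Thue-Morse words.
{\em Discrete Math. Theor. Comput. Sci.} {\bf 9} (2007), 293--304.

\bibitem{BC}
A.~Boccuto and A.~Carpi.
Repetitions in Toeplitz words and the Thue threshold.
In {\em CiE 2020}, Vol. 12098 of {\em Lecture Notes in Computer Science}. Springer, 2020.

\bibitem{CERS}
J.~Cassaigne, B.~Espinoza, M.~Rigo, and M.~Stipulanti.
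Symbols frequencies in the Thue--Morse word in base $3/2$ and related conjectures.
Preprint arXiv:2602.21895, 2026.

\bibitem{CK}
J.~Cassaigne and J.~Karhum\"aki.
Toeplitz words, generalized periodicity and periodically iterated morphisms.
{\em European J. Combin.} {\bf 18} (1997), 497--510.

\bibitem{Frid}
A.~Frid.
Overlap-free symmetric D0L words.
{\em Discrete Math. Theor. Comput. Sci.} {\bf 4} (2001), 357--362.

\bibitem{FK}
C.~Frougny and K.~Klouda.
Rational base number systems for $p$-adic numbers.
{\em RAIRO Theor. Inform. Appl.} {\bf 46} (2012), 87--106.

\bibitem{GT}
P.~J. Grabner and J.~M. Thuswaldner.
On the sum of digits function for number systems with negative bases.
{\em Ramanujan J.} {\bf 4} (2000), 201--220.

\bibitem{Pisot}
C.~Pisot.
La r\'epartition modulo 1 et les nombres alg\'ebriques.
{\em Ann. Scuola Norm. Sup. Pisa (2)} {\bf 7} (1938), 205--248.

\bibitem{Rossi}
L.~Rossi.
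Digit expansions in rational and algebraic basis.
Preprint arXiv:2505.14150, 2025.

\bibitem{Salem}
R.~Salem.
{\em Algebraic Numbers and Fourier Analysis}.
D.~C. Heath, 1963.

\bibitem{SSY}
J.~Shallit, S.~L. Shan, and K.~H. Yang.
Automatic sequences in negative bases and proofs of some conjectures of Shevelev.
Preprint arXiv:2208.06025, 2022.

\bibitem{Shevelev}
V.~Shevelev.
Two analogs of Thue-Morse sequence.
Preprint arXiv:1603.04434, 2017.

\end{thebibliography}
\end{document}
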